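# The Limit of Alternating Max-Min Fairness Transceiver Design for a Rayleigh Fading MIMO Interference Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-min fair transceivers for the multi-input multi-output (MIMO) interference channel are usually computed by alternating between transmitters and receivers. We determine, up to absolute constant factors, the best signal to interference plus noise ratio (SINR) that such methods can reach in a large, slightly overloaded network. The network has $K$ single-stream users, $N$ antennas per node and i.i.d. Rayleigh fading. We let $K\to\infty$ at a fixed normalized signal to noise ratio $\rho$, with $2N/K\to1-\delta$ for a small $\delta>0$. We consider all algorithms that access the cross channels through $o(K/\log K)$ rounds of matrix-vector products, with unlimited computation between rounds. With high probability, none of them achieves a minimum SINR of larger order than $\min\{\rho,\sqrt{\rho/\delta^3}\}$, even after exponentially many restarts. We give a polynomial time algorithm in this class that attains this order. In contrast, the global optimum remains of order $\rho$ until $\rho$ is exponentially large in $1/\delta$. Hence, as $\delta\to0$, there are values of $\rho$ at which these algorithms miss the optimal SINR by an unbounded factor and lose asymptotically at least half of the optimal rate.

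**Index Terms:** Alternating optimization, average-case complexity, interference alignment, max-min fairness, MIMO interference channel.

## I. Introduction

Multiple antennas allow both ends of a wireless link to take part in suppressing interference. The resulting design problem is tractable when either the transmit or the receive beamformers are fixed, but not when both are free. Most algorithms therefore update the two sides in turn. How much this costs relative to the global optimum is a basic question, and simulation cannot answer it for large networks because the optimum is not available.

Liu, Dai and Luo [1] proved that maximizing the minimum SINR is strongly NP-hard; see [2], [3] for two antennas per node. They also proposed exact and inexact cyclic coordinate ascent algorithms (ECCAA and ICCAA), proved that their accumulation points are stationary, and tested them on Rayleigh channels. Their hardness proof uses specially constructed rank-one channels. It leaves open the possibility that the alternating algorithms are nearly optimal on typical channels. The same question arises for leakage minimization and the max-SINR algorithm [4], the weighted MMSE algorithm [5], and bi-directional training [6].

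For generic channels with $N$ antennas per node, single-stream interference alignment is feasible exactly when $K\le 2N-1$ [7], [8]. At equality there are many isolated solutions [9], and the benefit of selecting among them was studied in [10]. We consider networks slightly beyond this limit.

The closest work is that of Montanari and Subag [11] on random equations over a single real sphere. Building on [12], they determine the residual reached by Hessian descent. They outline a matching lower bound for algorithms with a dimension-free Lipschitz constant, and they exhibit gaps between existence and such algorithms. Huang and Sellke [13] show that stable local optima of spin glasses are inaccessible to low-degree algorithms and, in spherical models without an external field, to Langevin dynamics run for a bounded time. These results do not cover transceiver design. Here the number of spheres grows, powers are variables, every user must be served, and an exact block update has no evident Lipschitz bound.

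This paper makes three contributions for large i.i.d. Rayleigh networks with a small overload $\delta$. First, we prove a leakage floor of order $\delta^3$ per link for every algorithm that uses $o(K/\log K)$ rounds of matrix-vector products, and we deduce an SINR bound. No continuity is assumed. Second, we attain this SINR bound up to a constant factor. Third, we show that the global optimum can be far larger. The lower bound is unconditional, but it concerns this class of algorithms and not all polynomial time algorithms. The results are asymptotic, and the constants are not optimized.

*Notation:* The transpose, Hermitian transpose and conjugate are $(\cdot)^T$, $(\cdot)^\dagger$ and $\overline{(\cdot)}$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. A standard Gaussian vector has i.i.d. $\mathcal{CN}(0,1)$ entries. The letters $c,C$ denote positive absolute constants whose values may change. Asymptotic terms in $K$ may depend on the fixed parameters. "With high probability" (w.h.p.) means with probability tending to one as $K\to\infty$.

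## II. Problem Formulation

Let the channel matrices $\mathbf H_{kj}\in\mathbb C^{N\times N}$, $1\le k,j\le K$, have i.i.d. $\mathcal{CN}(0,1)$ entries. The max-min fairness problem is

$$
G^\star=\max_{\|\mathbf u_k\|=1,\ \|\mathbf v_k\|\le1}G(\mathbf u,\mathbf v),\qquad
G(\mathbf u,\mathbf v)=\min_k\frac{|\mathbf u_k^\dagger\mathbf H_{kk}\mathbf v_k|^2}{\sigma^2+\sum_{j\ne k}|\mathbf u_k^\dagger\mathbf H_{kj}\mathbf v_j|^2}.
$$

Define

$$
\rho=\frac N{\sigma^2},\qquad \nu=N-1,\qquad m=K(K-1),\qquad \delta=1-\frac{2\nu}{K-1}.
$$

Alignment imposes $m$ equations on $d=2K\nu=(1-\delta)m$ variables, so $\delta$ is the fraction of excess equations. Throughout, $K\to\infty$, $\rho>0$ is fixed, and $\delta$ converges to a limit in $(0,1)$. W.h.p. all $\|\mathbf H_{kj}\|\le3\sqrt N$, and then $G^\star\le9\rho$.

There are $2K$ nodes. As a node index, $k$ denotes a receiver, $j$ a transmitter, and $i$ either. Put $\mathbf z_k=\overline{\mathbf u}_k$ and $\mathbf z_j=\mathbf v_j/\|\mathbf v_j\|$, with an arbitrary unit vector if $\mathbf v_j=\mathbf 0$. Then $\mathbf z$ lies in a product $\mathcal S$ of unit spheres. For a cross link $e=(k,j)$, let

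$$
F_e(\mathbf z)=\mathbf z_k^T\mathbf H_e\mathbf z_j,\qquad L(\mathbf z)=\|\mathbf F(\mathbf z)\|^2=\sum_e|F_e(\mathbf z)|^2 .
$$

**Definition 2.1:** A *$T$-round probing algorithm* knows the direct channels and may use randomness. In round $t$ it chooses a probe $\mathbf x_{i,t}\in\mathbb C^N$ at every node, as any measurable function of what it knows. It then receives $\mathbf H_e\mathbf x_{j,t}$ and $\mathbf H_e^T\mathbf x_{k,t}$ for every cross link $e=(k,j)$. After $T$ rounds it outputs a feasible pair $(\mathbf u,\mathbf v)$.

One forward and backward iteration of an alternating method costs two rounds. Since $N$ rounds reveal all the channels, the restriction on $T$ below is necessary up to a logarithmic factor.

**Theorem 2.1:** Suppose that the limit of $\delta$ lies in $(0,1/12000)$, and let

$$\Gamma=\min\{\rho,\sqrt{\rho/\delta^3}\}.$$

1) If $T=o(K/\log K)$, every $T$-round probing algorithm has $G\le C\Gamma$ w.h.p. The same holds for the best output of $e^{\delta K^2/2}$ such algorithms, run separately on the same channel.

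2) There is a randomized probing algorithm with $G\ge c\Gamma$ w.h.p. Its number of rounds is bounded independently of $K$, and it uses polynomially many arithmetic operations.

3) W.h.p., $G^\star\ge c\min\{\rho,\,1.01^{1/\delta}\}$.

The three parts are proved in Section III, Section IV and Appendix A, respectively.

**Corollary 2.1:** In the setting of Theorem 2.1, let $\delta$ denote its limit and take $\rho=1.01^{1/\delta}$. Run ECCAA or ICCAA with the stopping rule of [1, (19)] and any fixed positive tolerance. Start from a point independent of the cross channels, such as the channel matched beamformer. Then w.h.p.

$$
\frac{G}{G^\star}\le C\delta^{-3/2}\,1.01^{-1/(2\delta)},\qquad
\frac{\log(1+G)}{\log(1+G^\star)}\le\frac12+C\delta\log\frac1\delta .
$$

*Proof:* The receive update [1, (17)] uses only the vectors $\mathbf H_{kj}\mathbf v_j$. The transmit updates [1, (18), (22)] use only the vectors $\mathbf u_k^\dagger\mathbf H_{kj}$. The stopping test uses the same data, so both methods are probing algorithms.

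Each iteration that fails the test raises $G$ by at least the tolerance. Since $G\le9\rho$ w.h.p., the number of iterations is bounded independently of $K$. Parts 1) and 3) now give $G\le C\sqrt{\rho/\delta^3}$ and $G^\star\ge c\rho$. Both claims follow. ■

We use the Gaussian conditioning method, as in [14]. By Gram–Schmidt orthogonalization we may assume that the probes at each node are orthonormal. Let $V_{i,t}$ be the span of the first $t$ probes, and let $\boldsymbol\Pi_{i,t}$ project onto $V_{i,t}^\perp$. Define

$$
\mathbf b_{e,t}=\boldsymbol\Pi_{k,t}^T\mathbf H_e\mathbf x_{j,t}+(\mathbf I-\boldsymbol\Pi_{k,t}^T)\mathbf g,\qquad
\mathbf c_{e,t}=\boldsymbol\Pi_{j,t}^T\mathbf H_e^T\mathbf x_{k,t}+(\mathbf I-\boldsymbol\Pi_{j,t}^T)\mathbf g',
$$

with new standard Gaussian vectors $\mathbf g,\mathbf g'$ for each $(e,t)$. Let $\mathcal F_t$ contain these vectors up to round $t$ and everything known when the probes of round $t+1$ are chosen.

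**Lemma 2.1:** Given $\mathcal F_t$, the blocks $\boldsymbol\Pi_{k,t}^T\mathbf H_e\boldsymbol\Pi_{j,t}$ are independent and standard Gaussian on their subspaces, and the rest of each $\mathbf H_e$ is known. The quantities $\mathbf b_{e,t},\mathbf c_{e,t},F_e(\mathbf x_t)$ are independent standard Gaussians, independent of $\mathcal F_{t-1}$. Moreover,

$$
\mathbf w^T\mathbf H_e\mathbf x_{j,t}=\mathbf w^T\mathbf b_{e,t}\ \ (\mathbf w\perp V_{k,t}),\qquad
\mathbf x_{k,t}^T\mathbf H_e\mathbf w=\mathbf w^T\mathbf c_{e,t}\ \ (\mathbf w\perp V_{j,t}). \tag{1}
$$

*Proof:* Use induction on $t$. In orthonormal bases beginning with the new probes, round $t$ reveals the first row and column of each unexplored block. These are independent of the remaining block. The added Gaussian vectors fill in the missing coordinates, and (1) follows from the definitions. ■

## III. Query Complexity Analysis

Set $A=e^{400}$, $\varepsilon=\delta^2/A$ and $\lambda=\delta^2K$. Adding one round, we may assume that the output directions $\mathbf z^*$ satisfy $\mathbf z_i^*\in V_{i,T}$.

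**Theorem 3.1:** Let the limit of $\delta$ lie in $(0,1)$, and let $T=o(K/\log K)$. There is an event $\mathcal G$, depending only on the channels and holding w.h.p., such that for large $K$ every $T$-round probing algorithm satisfies

$$
\Pr\big(\mathcal G\cap\{L(\mathbf z^*)\le\delta^3K^2/A\}\big)\le e^{-\delta K^2}.
$$

The proof compares two estimates of one integral. A point of small leakage forces a certain volume of such points nearby. On the other hand, the expected volume of such points near the probed subspaces is much smaller.

### A. Volume Around a Point of Small Leakage

Let $\mathbf J(\mathbf z)$ be the $m\times2KN$ Jacobian of $\mathbf F$. The moment computation in the next lemma is related to the solution count in [9].

**Lemma 3.1:** The following event $\mathcal G$ holds w.h.p.: all $\|\mathbf H_{kj}\|\le3\sqrt N$, and

$$
\det\big(\lambda\mathbf I+\mathbf J(\mathbf z)^\dagger\mathbf J(\mathbf z)\big)\le(\nu!)^{2K}\,2^m\delta^{-\delta m}e^{3\delta K^2}\quad\text{for all }\mathbf z\in\mathcal S. \tag{2}
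$$

*Proof:* Fix $\mathbf z$. Let $\mathbf J_0$ be the $m\times d$ restriction of $\mathbf J(\mathbf z)$ to the directions orthogonal to the $\mathbf z_i$. Its entries are independent. In row $e$ they are standard Gaussian in the two blocks at the ends of $e$, and zero elsewhere.

Expand $\det(\lambda\mathbf I+\mathbf J_0^\dagger\mathbf J_0)$ by the Cauchy–Binet formula. The expected squared modulus of a minor is the number of perfect matchings in its support. Hence

$$
\mathbb E\det(\lambda\mathbf I+\mathbf J_0^\dagger\mathbf J_0)=\sum\prod_i\frac{\nu!\,\lambda^{\nu-n_i}}{(\nu-n_i)!}.
$$

The sum runs over assignments of each link to one of its ends or to neither, where node $i$ receives $n_i\le\nu$ links. Since $\lambda^l/l!\le\delta^le^{\lambda/\delta}$, the sum is at most

$$
(\nu!\,\delta^\nu e^{\lambda/\delta})^{2K}(1+2/\delta)^m\le(\nu!)^{2K}2^m\delta^{-\delta m}e^{5\delta K^2/2}.
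$$

The log determinant is Lipschitz in $\mathbf J_0$, for the Frobenius norm, with constant $\sqrt{d/\lambda}\le\sqrt K/\delta$. By Jensen's inequality and Gaussian concentration, it exceeds the logarithm of the last bound by $\delta K^2/4$ with probability at most $e^{-c\delta^4K^3}$. This permits a union bound over a $(1/K)$-net of $\mathcal S$ with $e^{O(K^2\log K)}$ points.

Now suppose that all $\|\mathbf H_{kj}\|\le3\sqrt N$. By Fischer's inequality, restoring the $2K$ omitted columns costs a factor $e^{O(K\log K)}$. The full log determinant is $O(K^{3/2})$-Lipschitz in $\mathbf z$, so (2) extends from the net to $\mathcal S$. ■

Let $\mu$ be the uniform probability measure on $\mathcal S$. Define

$$
D(\mathbf z)=\sum_i\operatorname{dist}^2(\mathbf z_i,V_{i,T}),\qquad \Lambda=2^m(\varepsilon/\delta)^{\delta m}\varepsilon^{-m},
$$

$$
Y=\Lambda\int_{\mathcal S}e^{-L(\mathbf z)/\varepsilon-(A-2)KD(\mathbf z)}\,d\mu .
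$$

**Lemma 3.2:** On $\mathcal G$, for large $K$, we have $Y\ge e^{-L(\mathbf z^*)/\varepsilon-3\delta K^2}$.

*Proof:* We use the mean value inequality on minimal submanifolds [15, Ch. 1] in the following form. If $X$ is a closed complex submanifold of dimension $d$ in a complex Euclidean space, $\mathbf y_0\in X$, and $f$ is entire, then

$$
\int_{X\cap\{\|\mathbf y-\mathbf y_0\|<R\}}|f|^2\ge|f(\mathbf y_0)|^2\,\frac{\pi^dR^{2d}}{d!}.
$$

Take $f(\mathbf y)=\exp(-\mathbf y_0^\dagger(\mathbf y-\mathbf y_0)/\varepsilon)$ and integrate against $(2R/\varepsilon)e^{-R^2/\varepsilon}dR$. This gives

$$\int_Xe^{-\|\mathbf y\|^2/\varepsilon}\ge(\pi\varepsilon)^de^{-\|\mathbf y_0\|^2/\varepsilon}.$$

Apply this to the graph $X=\{(\mathbf F(\mathbf z^*+\mathbf w),\sqrt\lambda\,\mathbf w):\mathbf w_i\perp\mathbf z_i^*\}$ at $\mathbf w=\mathbf 0$. With $\mathbf J_{\mathbf w}$ denoting the Jacobian of $\mathbf F(\mathbf z^*+\mathbf w)$ in $\mathbf w$, we obtain

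$$
(\pi\varepsilon)^de^{-L(\mathbf z^*)/\varepsilon}\le\int e^{-L(\mathbf z^*+\mathbf w)/\varepsilon-AK\|\mathbf w\|^2}\det(\lambda\mathbf I+\mathbf J_{\mathbf w}^\dagger\mathbf J_{\mathbf w})\,d\mathbf w. \tag{3}
$$

Put $\ell_i=(1+\|\mathbf w_i\|^2)^{1/2}$ and $\mathbf z_i=(\mathbf z_i^*+\mathbf w_i)/\ell_i$. Then $L(\mathbf z^*+\mathbf w)\ge L(\mathbf z)$ and $\|\mathbf w\|^2\ge D(\mathbf z)$.

The matrix $\mathbf J_{\mathbf w}$ arises from $\mathbf J(\mathbf z)$ by multiplying row $e$ by $\ell_k\ell_j\ge1$ and multiplying on the right by a contraction. Since $\lambda\ge1$, the determinant in (3) is at most $\prod_e(\ell_k\ell_j)^2\le e^{K\|\mathbf w\|^2}$ times the right side of (2).

Finally, for integrands that do not depend on the phases of the $\mathbf z_i$,

$$
d\mathbf w=(\pi^\nu/\nu!)^{2K}\prod_i\ell_i^{2N}\,d\mu,\qquad\text{and}\qquad \prod_i\ell_i^{2N}\le e^{K\|\mathbf w\|^2}.
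$$

Substituting these facts into (3) proves the lemma. ■

### B. Volume Near the Probed Subspaces

**Lemma 3.3:** For large $K$ and all $r\ge\delta$,

$$
\mathbb E\,\Lambda\int_{\{D\le rK/4\}}e^{-L/\varepsilon}d\mu\le e^{68rK^2}A^{-\delta m/5}. \tag{4}
$$

*Proof:* For a circular complex Gaussian variable $X$ with mean $f$ and variance $v$,

$$
\mathbb E\,\varepsilon^{-1}e^{-|X|^2/\varepsilon}=(\varepsilon+v)^{-1}e^{-|f|^2/(\varepsilon+v)}. \tag{5}
$$

Thus the left side of (4) is at most $2^m(\delta/A)^{\delta m}$, which settles the case $r\ge1$. Assume $r<1$. All error terms below are uniform in $r$ and in the algorithm.

*Step 1: Stop just before the probes approach $\mathbf z$.* Replace $\mathcal S$ by the product of shells $1-2/K\le\|\mathbf z_i\|^2\le1-1/K$, and replace $d\mu$ by $(N!/\pi^N)^{2K}d\mathbf z$. Shrinking the vectors decreases $L$, so this costs at most a factor $K^{2K}$. Define

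$$
q_{i,t}=1-\|(\mathbf I-\boldsymbol\Pi_{i,t})\mathbf z_i\|^2 .
$$

The constraint on $D$ gives $\sum_iq_{i,T}\le rK/4+4\le rK/2$. Since $q_{i,0}=1$, some $t<T$ has the following property.

**(P)** More than $K/2$ receivers and more than $K/2$ transmitters have $q_{i,t}>r$. On at least one of the two sides, at least $K/2$ nodes have $q_{i,t+1}\le r$.

It suffices to bound the integral over the points with property (P) for each fixed $t$.

*Step 2: Average over the unexplored blocks.* Make the $\mathcal F_t$-measurable unitary change of variables

$$
\mathbf z_i=\sum_{l\le t+1}a_{i,l}\mathbf x_{i,l}+\mathbf w_i,\qquad\mathbf w_i\perp V_{i,t+1}.
$$

The numbers $q_i=q_{i,t}$ and $q_i'=q_{i,t+1}$, and hence (P), depend only on $\mathbf a$. The range of $\mathbf a$ has volume $e^{O(K)}$, so we fix $\mathbf a$. On the shells, $\|\mathbf w_i\|^2\le q_i'-1/K$.

By Lemma 2.1, the $F_e(\mathbf z)$ are independent Gaussians given $\mathcal F_t$. Their variances lie in $[q_kq_j-4/K,\,q_kq_j]$. Their means are $f_e+(\mathbf M\mathbf w)_e$, where $f_e$ does not depend on $\mathbf w$ and

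$$
(\mathbf M\mathbf w)_e=\mathbf w_k^T\sum_{l\le t}a_{j,l}\mathbf b_{e,l}+\mathbf w_j^T\sum_{l\le t}a_{k,l}\mathbf c_{e,l}.
$$

With $\beta_e=\varepsilon+q_kq_j$, equation (5) gives

$$
\varepsilon^{-m}\,\mathbb E[e^{-L(\mathbf z)/\varepsilon}\mid\mathcal F_t]\le e^{O(K)}\prod_e\beta_e^{-1}e^{-|f_e+(\mathbf M\mathbf w)_e|^2/\beta_e}. \tag{6}
$$

*Step 3: Remove the adaptivity.* Integrate the product in (6) over the symmetric convex set

$$\{\mathbf w:\ \mathbf w_i\perp V_{i,t+1},\ \|\mathbf w_i\|^2\le q_i'-1/K\}.$$

The result is an even function of $\mathbf f$. It is also log-concave, because marginals of log-concave functions are log-concave [16]. We may therefore replace $\mathbf f$ by $\mathbf 0$.

Next, add to $\mathbf w$ a vector $\mathbf y$ with $\mathbf y_i\in V_{i,t+1}$ and $\|\mathbf y_i\|\le K^{-3}$. The set of these $\mathbf y$ has volume at least $K^{-14KT}=e^{-o(K^2)}$.

If $\|\mathbf M\|_F\le K^2$, then $\|\mathbf M\mathbf y\|^2\le2/K$. By symmetry and Jensen's inequality, the average over $\mathbf y$ of the integrand at $\mathbf w+\mathbf y$ is then at least $e^{-2/(K\varepsilon)}$ times its value at $\mathbf w$. At a cost of $e^{o(K^2)}$, we may thus integrate over the full balls $\|\mathbf w_i\|^2\le q_i'$ in $\mathbb C^N$.

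The event $\|\mathbf M\|_F>K^2$ has probability at most $e^{-K^3}$. Its total contribution is at most $e^{O(K^2\log K)-K^3}$, which is negligible in (4).

The domain is now deterministic. By Lemma 2.1, the $(\mathbf M\mathbf w)_e$ are independent centered Gaussians with variances $(1-q_j)s_k+(1-q_k)s_j$, where $s_i=\|\mathbf w_i\|^2$. Apply (5) again, with $\beta_e$ in place of $\varepsilon$, and use

$$
(N!/\pi^N)\,d\mathbf w_i=Ns_i^\nu ds_i,\qquad \prod_is_i^\nu=\prod_e(s_ks_j)^{(1-\delta)/2}.
$$

The left side of (4) is then at most $e^{o(K^2)}\sup\prod_e\varphi_e$, apart from the negligible term, where

$$
\varphi_e=\frac{2(\varepsilon/\delta)^\delta(s_ks_j)^{(1-\delta)/2}}{\varepsilon+W_e+(q_k-s_k)(q_j-s_j)},\qquad W_e=s_k+s_j-s_ks_j .
$$

The supremum is over $0<s_i\le q_i'\le q_i\le1$ subject to (P).

*Step 4: Bound the product.* Put $\psi_e=2\sqrt{s_ks_j}/W_e$. The weighted arithmetic-geometric mean inequality gives

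$$x+W_e\ge(x/\delta)^\delta W_e^{1-\delta}\qquad(x\ge0).$$

Taking $x=\varepsilon$ shows that $\varphi_e\le2^\delta\psi_e^{1-\delta}$ for every link.

By (P), at least $K^2/4-K\ge m/5$ links have $q_k,q_j>r$. For such a link, either $W_e\ge\max\{s_k,s_j\}\ge r/2$ or $(q_k-s_k)(q_j-s_j)\ge r^2/4$. In both cases the denominator of $\varphi_e$ is at least $(\delta/4)^\delta W_e^{1-\delta}$, so $\varphi_e\le(8/A)^\delta\psi_e^{1-\delta}$. Therefore

$$
\prod_e\varphi_e\le8^{\delta m}A^{-\delta m/5}\prod_e\psi_e^{1-\delta}. \tag{7}
$$

Since $W_e\ge\max\{s_k,s_j\}$ and $W_e=s_j+(1-s_j)s_k$, we have

$$
\psi_e\le2\sqrt{s_k/s_j},\qquad \psi_e\le\min\{2,(1-s_j)^{-1/2}\}\le e^{s_j}.
$$

By (P) and symmetry, assume that at least $K/2$ receivers have $s_k\le r$. Group the links by transmitter.

- If $s_j\ge64r$, at least a third of the links at $j$ have $\psi_e\le1/4$, and the others have $\psi_e\le2$. Their product is at most one.
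- If $s_j<64r$, every link at $j$ has $\psi_e\le e^{64r}$.

Thus $\prod_e\psi_e\le e^{64rK^2}$. Together with (7) and $8^{\delta m}\le e^{3rK^2}$, this proves (4). ■

*Proof of Theorem 3.1:* Let $r_l=2^l\delta$. Split the integral defining $Y$ into the set $D\le r_0K/4$ and the sets $r_lK/8<D\le r_lK/4$ for $l\ge1$. By Lemma 3.3,

$$
\mathbb EY\le A^{-\delta m/5}\Big(e^{68\delta K^2}+\sum_{l\ge1}e^{(68-(A-2)/8)r_lK^2}\Big)\le e^{-5\delta K^2}.
$$

On the event in the theorem, Lemma 3.2 gives $Y\ge e^{-4\delta K^2}$. Markov's inequality completes the proof. ■

*Proof of Theorem 2.1, part 1):* On $\mathcal G$, an output with minimum SINR $G$ satisfies

$$
G\le9\rho\|\mathbf v_j\|^2\le 9\rho\quad\text{for all }j,\qquad G\sum_{j\ne k}\|\mathbf v_j\|^2|F_{kj}(\mathbf z^*)|^2\le9N\quad\text{for all }k.
$$

Hence $G^2L(\mathbf z^*)\le81\rho K^2$. By Theorem 3.1, $G\le9\sqrt{A\rho/\delta^3}$ except on a subset of $\mathcal G$ of probability at most $e^{-\delta K^2}$. The event $\mathcal G$ is common to all runs, so a union bound covers $e^{\delta K^2/2}$ of them. ■

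## IV. Filtered Probing Algorithm

We now attain the order $\Gamma$. The algorithm starts from the channel matched beamformers and adds small orthogonal increments, an idea taken from [11], [12]. Each increment has two parts. Both are filtered so that they create little new leakage, and the second is chosen so that their interaction cancels some of the existing leakage.

Assume that $K$ is even; otherwise simulate one additional user. Let

$$p=\min\{1,(\rho\delta^3)^{-1/2}\},\qquad\text{so that}\qquad\Gamma=p\rho .$$

The first $K/2$ users transmit with power $1$ and the others with power $p$. Give link $(k,j)$ the weight $\omega_e=1$ if $k\le K/2<j$, and $\omega_e=1/p$ otherwise. Write $\boldsymbol\Omega=\operatorname{diag}(\omega_e)$. The cross links at each receiver form two *bundles*, according as $j\le K/2$ or $j>K/2$. The weight $\omega_B$ is constant on a bundle $B$.

In this section, probabilistic estimates fail with probability smaller than any fixed power of $1/K$. They therefore hold simultaneously for all nodes, links and steps. They follow from Gaussian concentration and the Hanson–Wright inequality [17], which states that for a standard Gaussian vector $\mathbf g$,

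$$
\Pr(|\mathbf g^\dagger\mathbf Q\mathbf g-\operatorname{tr}\mathbf Q|>x)\le C\exp\big(-c\min\{x^2/\|\mathbf Q\|_F^2,\ x/\|\mathbf Q\|\}\big).
$$

### A. The Filter

Call a random $m\times2KN$ matrix $\mathbf J$ *standard* if its entries are independent, and row $e$ is standard Gaussian in the blocks at the ends of $e$ and zero elsewhere. Define

$$
\mathbf P_s=\big(\mathbf I+\mathbf J^\dagger\boldsymbol\Omega\mathbf J/(s^2K)\big)^{-1},\qquad \tau_i=\frac{\mathbb E\operatorname{tr}(\mathbf P_s^2)_{ii}}{sK},
$$

where $(\cdot)_{ii}$ is the diagonal block of node $i$. By symmetry, $\tau_i$ depends only on the *type* of $i$. One type consists of the receivers $k\le K/2$ and the transmitters $j>K/2$. The remaining nodes form the other type.

**Lemma 4.1:** If $\mathbf J$ is standard and $2400\delta\le s\le1/5$, then for large $K$,

$$
10^{-4}\le\tau_i\le\tfrac12,\qquad \frac{\operatorname{tr}(\mathbf P_s^2)_{ii}}{sK}=\tau_i+O(K^{-1/3}),\qquad(\mathbf J\mathbf P_s^2\mathbf J^\dagger)_{ee}\le\frac{12s^3K}{\omega_e}.
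$$

*Proof:* First allow $50\delta\le s\le1/5$. Put $\mathbf R=\mathbf P_s/(s^2K)$ and $\gamma_i=\operatorname{tr}\mathbf R_{ii}$. Both $\gamma_i$ and $\operatorname{tr}(\mathbf P_s^2)_{ii}/K$ are $O(1/K)$-Lipschitz in $\mathbf J$, so they are within $K^{-1/3}$ of their means. Let $\alpha$ and $\beta$ be the means of $\gamma_i$ for the two types, in the order above.

Let $\mathbf j_e$ be row $e$ of $\mathbf J$, let $\mathbf R_e$ be $\mathbf R$ computed without this row, and let $\mathbf E_i$ project onto block $i$. Take the trace over block $i$ of $\mathbf R(s^2K\mathbf I+\mathbf J^\dagger\boldsymbol\Omega\mathbf J)=\mathbf I$. The Sherman–Morrison formula gives

$$
N=s^2K\gamma_i+\sum_{e\ni i}\frac{\mathbf j_e\mathbf E_i\mathbf R_e\mathbf j_e^\dagger}{1/\omega_e+\mathbf j_e\mathbf R_e\mathbf j_e^\dagger}.
$$

Here $\mathbf R_e$ is independent of $\mathbf j_e$, has norm $O(1/K)$, and differs from $\mathbf R$ by a matrix of rank one. The two quadratic forms are therefore $\gamma_i+o(1)$ and $\gamma_k+\gamma_j+o(1)$. Consequently,

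$$
\begin{aligned}
\frac{1-\delta}2&=s^2\alpha+\frac12\Big(\frac\alpha{1+2\alpha}+\frac\alpha{p+\alpha+\beta}\Big)+o(1),\\
\frac{1-\delta}2&=s^2\beta+\frac12\Big(\frac\beta{p+2\beta}+\frac\beta{p+\alpha+\beta}\Big)+o(1).
\end{aligned}
$$

In the equation for $x=\max\{\alpha,\beta\}$, both fractions in parentheses are at least $x/(1+2x)$. This yields $s^2x\le1/(4x)$, so $x\le1/(2s)$. Adding the two equations then gives

$$
s^2(\alpha+\beta)\ge\frac1{4(1+2\alpha)}-\delta-o(1)\ge\frac s6 .
$$

The equation for the smaller mean gives

$$\frac{\min\{\alpha,\beta\}}{\alpha+\beta}\ge\frac12-\delta-s-o(1)\ge\frac14 .$$

It follows that

$$
s/24\le\mathbb E\operatorname{tr}(\mathbf P_s)_{ii}/K\le s/2. \tag{8}
$$

For $\theta=1/48$ we have $\mathbf P_{\theta s}\preceq4\mathbf P_s^2+2\theta^2\mathbf P_s$. To check this, consider separately the eigenvalues of $\mathbf J^\dagger\boldsymbol\Omega\mathbf J$ below and above $s^2K$. Applying (8) at $s$ and $\theta s$ gives $4\tau_i\ge\theta/24-\theta^2=1/2304$. The upper bound on $\tau_i$ follows from $\mathbf P_s^2\preceq\mathbf P_s$.

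Finally, with $\mathbf X=\boldsymbol\Omega^{1/2}\mathbf J$,

$$\mathbf X\mathbf P_s^2\mathbf X^\dagger\preceq s^2K\big(\mathbf I+\mathbf X\mathbf X^\dagger/(s^2K)\big)^{-1}.$$

Diagonal entry $e$ of this inverse is $(1+\omega_e\mathbf j_e\mathbf R_e\mathbf j_e^\dagger)^{-1}$. It is at most $12s$ because $\alpha,\beta\ge1/(24s)$. ■

The two values of $\tau_i$ can be estimated in advance from one simulated standard matrix. The error is $O(K^{-1/3})$, which the analysis below allows, so we treat them as known constants.

### B. The Algorithm and Its Analysis

Let $h=p\delta^2$. The absolute constant $C_3$ is fixed below.

**Filtered probing algorithm**

**S1. Initialization:** At each node choose an orthonormal basis. Its first vector is the channel matched direction, given by the top singular vectors of the direct channel, and the rest is uniformly random. Work in these coordinates. Probe the first basis vectors and take them as $\mathbf z$. Let row $e$ of $\mathbf J$ have blocks $\mathbf B_e^T=\mathbf b_{e,1}^T$ at its receiver and $\mathbf C_e^T=\mathbf c_{e,1}^T$ at its transmitter. Set $s=1/5$.

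**S2. First probe:** Draw a standard Gaussian $\mathbf g$ and put $\boldsymbol\xi=\mathbf P_s\mathbf g/\sqrt{sK}$. Orthogonalize $\boldsymbol\xi_i$ against the earlier probes at node $i$ and normalize it to obtain $\mathbf x_i$. Probe $\mathbf x$, obtaining $\mathbf b_e,\mathbf c_e$.

**S3. Second probe:** For each bundle put
$$\boldsymbol\eta_B=\sum_{e\in B}F_e(\mathbf z)\,\overline{\mathbf b}_e\big/\|\mathbf F_B(\mathbf z)\|.$$
At a receiver with bundles $B,B'$, set $\mathbf g_k'=-(\boldsymbol\eta_B+\boldsymbol\eta_{B'})/\sqrt2$. At each transmitter draw a new standard Gaussian $\mathbf g_j'$. Form $\boldsymbol\xi'$ and $\mathbf x'$ from $\mathbf g'$ as in S2. Probe $\mathbf x'$, obtaining $\mathbf b_e',\mathbf c_e'$.

**S4. Update:** Set
$$
\mathbf z_i\leftarrow\frac{\mathbf z_i+\sqrt{h\tau_i}(\mathbf x_i+\mathbf x_i')}{\sqrt{1+2h\tau_i}},
$$
$$
\mathbf B_e\leftarrow\frac{\mathbf B_e+\sqrt{h\tau_j}(\mathbf b_e+\mathbf b_e')}{\sqrt{1+2h\tau_j}},\qquad
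\mathbf C_e\leftarrow\frac{\mathbf C_e+\sqrt{h\tau_k}(\mathbf c_e+\mathbf c_e')}{\sqrt{1+2h\tau_k}}.
$$

**S5. Termination:** After $\lceil C_3s/h\rceil$ executions of S2–S4, halve $s$. If $s<2400\delta$, output $\mathbf z$ with the powers specified above. Otherwise return to S2.

The coefficients in S4 are deterministic, so Lemma 2.1 shows that $\mathbf J$ is standard at every step. By (1), it agrees with $\mathbf J(\mathbf z)$ on directions orthogonal to all earlier probes. Also, $\mathbf F_B(\mathbf z)\ne\mathbf 0$ almost surely, since it contains an independent Gaussian term from the last round.

**Lemma 4.2:** Put $y=\|\mathbf F_B(\mathbf z)\|/\sqrt K$. There are absolute constants $0<c_1\le1\le C_1$ such that, if $y=O(1)$, its value $y_+$ after one step satisfies

$$
y_+^2\le y^2-c_1h\sqrt s\,y+C_1hs^2/\omega_B+o(1). \tag{9}
$$

*Proof:* Let $\boldsymbol\Delta_i=\sqrt{h\tau_i}(\mathbf x_i+\mathbf x_i')$. The normalization in S4 only decreases leakage, so it suffices to study

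$$
\mathbf F(\mathbf z+\boldsymbol\Delta)=\mathbf F(\mathbf z)+\mathbf J\boldsymbol\Delta+\mathbf F(\boldsymbol\Delta). \tag{10}
$$

The bundles are disjoint. By Lemma 2.1, $\mathbf g'$ is therefore standard Gaussian and independent of the past, of $\mathbf g$, and of the new $\mathbf c_e$. The number of earlier probes is bounded, so Lemma 4.1 gives

$$
\sqrt{\tau_i}\,\mathbf x_i=(1+O(K^{-1/3}))\boldsymbol\xi_i+\boldsymbol\zeta_i,\qquad\|\boldsymbol\zeta_i\|=O(K^{-1/3}), \tag{11}
$$

with $\boldsymbol\zeta_i$ in the span of the earlier probes. The same holds for $\mathbf x_i'$ and $\boldsymbol\xi_i'$.

*The linear term.* For all rounds $t,t'$ and every link $e$ at transmitter $j$, we have

$$|\mathbf x_{j,t}^T\mathbf c_{e,t'}|=O(K^{1/6}).$$

For $t\le t'$ the product is standard Gaussian. For $t>t'$, the Gaussian vector generating $\mathbf x_{j,t}$ is independent of the filter and of $\mathbf c_{e,t'}$. Hence $\boldsymbol\xi_j^T\mathbf c_{e,t'}$ has conditional variance $O(1)$, and (11) gives the bound.

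It follows that

$$
\big\|\big(\mathbf J\boldsymbol\Delta-\sqrt h\,\mathbf J(\boldsymbol\xi+\boldsymbol\xi')\big)_B\big\|=o(\sqrt K).
$$

Indeed, the errors in (11) at the transmitters contribute $O(K^{-1/6})$ per entry. The error at the receiver is multiplied by a matrix of norm $O(\sqrt K)$.

Given the past, $(\mathbf J\boldsymbol\xi)_B$ and $(\mathbf J\boldsymbol\xi')_B$ are centered Gaussian vectors. Their covariance has norm at most one and, by Lemma 4.1, trace at most $6s^2K/\omega_B$. Thus

$$
\|(\mathbf J\boldsymbol\Delta)_B\|^2\le Chs^2K/\omega_B,\qquad \mathbf F_B(\mathbf z)^\dagger(\mathbf J\boldsymbol\Delta)_B=o(K). \tag{12}
$$

*The quadratic term.* By (1),

$$
F_e(\boldsymbol\Delta)=h\sqrt{\tau_k\tau_j}\,\big[F_e(\mathbf x)+F_e(\mathbf x')+\mathbf x_j'^T\mathbf c_e+\mathbf x_k'^T\mathbf b_e\big].
$$

As $e$ ranges over $B$, each of the first three terms forms a standard Gaussian vector independent of $\mathbf F(\mathbf z)$. The fourth forms a vector of norm at most $C\sqrt K$. Hence $\|\mathbf F_B(\boldsymbol\Delta)\|^2\le Ch^2K$ and

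$$
\mathbf F_B(\mathbf z)^\dagger\mathbf F_B(\boldsymbol\Delta)=h\sqrt{\tau_k\tau_j}\;y\sqrt K\;\boldsymbol\eta_B^\dagger\mathbf x_k'+o(K).
$$

By (11) and the Hanson–Wright inequality,

$$
\sqrt{\tau_k}\,\boldsymbol\eta_B^\dagger\mathbf x_k'=-\frac{\operatorname{tr}(\mathbf P_s)_{kk}}{\sqrt{2sK}}+o(\sqrt K).
$$

By (8), the real part is at most $-c\sqrt{sK}$. Expanding the squared norm of (10) on $B$, and using (12) and $h\le s^2/\omega_B$, proves (9). ■

*Proof of Theorem 2.1, part 2):* Put $y_*=2C_1s^{3/2}/(c_1\omega_B)$. For large $K$, inequality (9) has two consequences:

- if $y\ge y_*$, then $y_+\le y-c_1h\sqrt s/5$;
- if $y<y_*$, then $y_+\le2y_*$.

Choose $C_3=60C_1/c_1^2$. If the stage with parameter $s$ begins with $y\le12C_1s^{3/2}/c_1$, it therefore ends with $y\le2y_*$. This implies the starting condition for $s/2$. The condition holds initially, since $y\le1$ and $s=1/5$. The last stage has $s<4800\delta$, so the output satisfies

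$$
\|\mathbf F_B(\mathbf z)\|^2\le CK\delta^3/\omega_B^2\quad\text{for every bundle }B. \tag{13}
$$

The total number of steps is at most $C/h$, and each takes polynomially many arithmetic operations. Every increment is orthogonal to the first basis vector. Hence the first coordinate of each $\mathbf z_i$ is at least $(1+h)^{-C/h}\ge c$.

In the chosen coordinates, the cross channels are i.i.d. Gaussian and independent of the bases and the direct channels. Given the direct channels and the output coordinates, the remaining parts of the $\mathbf z_i$ therefore have independent uniform directions. Their contribution to the direct amplitude is $o(\sqrt N)$. The mixed terms vanish because the first basis vectors are singular vectors. Since $\|\mathbf H_{kk}\|\ge\sqrt N/2$, every user has direct gain at least $cN$ per unit power.

Now use (13) and $K\le3N$. The users of power $1$ and of power $p$ have, respectively,

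$$
\mathrm{SINR}\ge\frac c{1/\rho+p\delta^3}\qquad\text{and}\qquad\mathrm{SINR}\ge\frac{cp}{1/\rho+p^2\delta^3}.
$$

Since $p\le1$ and $p^2\delta^3\le1/\rho$, both are at least $cp\rho/2=c\Gamma/2$. ■

## V. Conclusion

For large i.i.d. Rayleigh networks with equal antenna numbers and a small overload $\delta$, the best minimum SINR reachable with $o(K/\log K)$ probing rounds has order $\min\{\rho,\sqrt{\rho/\delta^3}\}$. These algorithms stop tracking the interference-free SINR at $\rho\asymp\delta^{-3}$, whereas the optimum tracks it up to a value exponential in $1/\delta$. The difficulty identified in [1] thus affects alternating methods on typical channels, and neither better block updates nor restarts remove it. Whether a polynomial time algorithm with full access to the channel matrices can do better remains open.

## Appendix A: Proof of Theorem 2.1, Part 3)

We combine a second moment bound with concentration, a device due to Frieze [18]. Second moment calculations for random equations on a sphere appear in [11]. In this appendix, $\varepsilon=2\cdot1.01^{-1/\delta}\le1$.

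*Beamformers with large direct gain.* Condition on direct channels with $\|\mathbf H_{kk}\|\le3\sqrt N$ and $\|\mathbf H_{kk}\|_F^2\ge3N^2/4$, which hold w.h.p. In singular vector coordinates, $\mathbf H_{kk}=\bar s\mathbf I+\mathbf D$, where the mean singular value satisfies $\bar s\ge\sqrt N/4$ and $\operatorname{tr}\mathbf D=0$.

Let $\mu_0$ be the uniform law on pairs of unit vectors, conditioned on $|\mathbf u^\dagger\mathbf v|\ge1/10$. This event has probability $0.99^\nu$. The law $\mu_0$ is invariant under a common unitary rotation. Its marginals are therefore uniform, and averaging over the rotation gives

$$\mathbb E_{\mu_0}|\mathbf u^\dagger\mathbf D\mathbf v|^2\le\|\mathbf D\|_F^2/(N^2-1)\le10 .$$

Hence $|\mathbf u^\dagger\mathbf H_{kk}\mathbf v|\ge\sqrt N/80$ has $\mu_0$-probability $1-O(1/N)$. Let $\mu_k$ be $\mu_0$ conditioned on this event.

*The two moments.* Put $L_k=\sum_{j\ne k}|\mathbf u_k^\dagger\mathbf H_{kj}\mathbf v_j|^2$ and

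$$
Z=\int e^{-\sum_kL_k/\varepsilon}\,\mathbf 1\{\max_kL_k\le2\varepsilon K\}\prod_kd\mu_k .
$$

Under the exponential tilt, the cross amplitudes are i.i.d. $\mathcal{CN}(0,\varepsilon/(1+\varepsilon))$. Thus $\mathbb EZ=(1-o(1))(\varepsilon/(1+\varepsilon))^m$.

For two independent samples, write $q_k=|\mathbf u_k^\dagger\mathbf u_k'|^2$ and $\tilde q_k=|\mathbf v_k^\dagger\mathbf v_k'|^2$. With $\vartheta=1/(1+\varepsilon)$, a Gaussian integral gives

$$
\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le(1+o(1))\,\mathbb E\prod_{k\ne j}\frac1{1-\vartheta^2q_k\tilde q_j}\le(1+o(1))\prod_k\mathbb E_{\mu_k\otimes\mu_k}[\chi(q_k)\chi(\tilde q_k)], \tag{14}
$$

where $\chi(q)=(1-\vartheta^2q^2)^{-(K-1)/2}$. The second inequality uses $(1-xy)^2\ge(1-x^2)(1-y^2)$. We show that each factor in (14) is at most $1+o(1)$, uniformly in $k$.

Under the uniform law, an overlap $q$ has density $\nu(1-q)^{\nu-1}$. For $q\le1/4$ and large $K$,

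$$\chi(q)^2\le e^{16Kq^2/15}\le e^{0.6\nu q}.$$

Dominated convergence in the variable $\nu q$ gives $\mathbb E[\chi(q)^2;\,q\le1/4]\to1$. The marginals of $\mu_k$ have density at most $1+o(1)$ with respect to the uniform law. By the Cauchy–Schwarz inequality, the region $q_k,\tilde q_k\le1/4$ contributes at most $1+o(1)$.

For the remaining region, note that $1-\vartheta q\ge\max\{1-q,\varepsilon/2\}$ and $\vartheta\ge1/2$. Since $\nu=(1-\delta)(K-1)/2$, we obtain

$$
\nu(1-q)^{\nu-1}\chi(q)\le\frac{2\nu}\varepsilon\Big(\frac{1.01}{1+q/2}\Big)^{(K-1)/2}.
$$

The density of $\mu_k\otimes\mu_k$ is at most $2\cdot0.99^{-2\nu}$ with respect to the uniform law, under which $q_k$ and $\tilde q_k$ are independent. The region $\max\{q_k,\tilde q_k\}>1/4$ therefore contributes at most

$$
O(K^2)\Big(\frac{1.01^2}{0.99^2\cdot1.125}\Big)^{(K-1)/2}=o(1).
$$

The ratio in (14) is thus $e^{o(K)}$, and $\Pr(Z>0)\ge e^{-o(K)}$.

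*Concentration.* Let $M$ be the minimum of $\max_k\sqrt{L_k}$ over the support of $\prod_k\mu_k$. It is a $1$-Lipschitz function of the cross channels, and $\Pr(M\le\sqrt{2\varepsilon K})\ge e^{-o(K)}$. Gaussian concentration gives $\mathbb EM\le\sqrt{2\varepsilon K}+o(\sqrt K)$, and hence $M^2\le3\varepsilon K$ w.h.p. Using a minimizer at full power,

$$
G^\star\ge\frac{N/6400}{\sigma^2+3\varepsilon K}\ge c\min\{\rho,\,1.01^{1/\delta}\}.\qquad■
$$

## References

[1] Y.-F. Liu, Y.-H. Dai, and Z.-Q. Luo, "Max-min fairness linear transceiver design for a multi-user MIMO interference channel," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[2] M. Razaviyayn, M. Hong, and Z.-Q. Luo, "Linear transceiver design for a MIMO interfering broadcast channel achieving max-min fairness," arXiv:1208.6357.

[3] Y.-F. Liu, "Dynamic spectrum management: A complete complexity characterization," arXiv:1510.05860.

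[4] K. Gomadam, V. R. Cadambe, and S. A. Jafar, "Approaching the capacity of wireless networks through distributed interference alignment," arXiv:0803.3816.

[5] Q. Shi, M. Razaviyayn, Z.-Q. Luo, and C. He, "An iteratively weighted MMSE approach to distributed sum-utility maximization for a MIMO interfering broadcast channel," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[6] C. Shi, R. A. Berry, and M. L. Honig, "Adaptive beamforming in interference networks via bi-directional training," arXiv:1003.4764.

[7] M. Razaviyayn, G. Lyubeznik, and Z.-Q. Luo, "On the degrees of freedom achievable through interference alignment in a MIMO interference channel," arXiv:1104.0992.

[8] G. Bresler, D. Cartwright, and D. Tse, "Settling the feasibility of interference alignment for the MIMO interference channel: The symmetric square case," arXiv:1104.0888.

[9] Ó. González, C. Beltrán, and I. Santamaría, "On the number of interference alignment solutions for the K-user MIMO channel with constant coefficients," arXiv:1301.6196.

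[10] D. A. Schmidt, W. Utschick, and M. L. Honig, "Large system performance of interference alignment in single-beam MIMO networks," in *Proc. IEEE GLOBECOM*, 2010.

[11] A. Montanari and E. Subag, "Solving systems of random equations via first and second-order optimization algorithms," arXiv:2306.13326.

[12] E. Subag, "Following the ground states of full-RSB spherical spin glasses," *Comm. Pure Appl. Math.*, vol. 74, 2021.

[13] B. Huang and M. Sellke, "Strong low degree hardness for stable local optima in spin glasses," arXiv:2501.06427.

[14] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[15] T. H. Colding and W. P. Minicozzi II, *A Course in Minimal Surfaces*. Amer. Math. Soc., 2011.

[16] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

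[17] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[18] A. M. Frieze, "On the independence number of random graphs," *Discrete Math.*, vol. 81, 1990.
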